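# WITH LINEAR ELEMENTS AND ENOUGH PRE-SMOOTHING, THE MONOTONE MG METHOD (MMG) HAS CONVERGENCE FACTOR 1 − Θ(h²) FROM EVERY START

Claude

*Autonomous unpublished manuscript*

## §0. Introduction

In this paper we prove a lower bound for the monotone multigrid method (MMG) of Zou [1]. The MMG is Brandt's FAS [2] with underrelaxed Gauss–Seidel smoothing, in which each coarse-grid correction is multiplied by a step length $d$ that keeps the iterate a strict subsolution. Zou proved convergence without a rate, and remarked that $d\ge1$ is usually possible.

We consider the Poisson equation on an arbitrary polygon, with linear elements on the uniform refinements of a fixed nonobtuse triangulation. We show that, once the number of pre-smoothing steps passes a threshold independent of $h$, the V-cycle and the W-cycle have convergence factor $1-\Theta(h^2)$, which is the order of the smoother alone. This holds for **every** admissible initial vector and **every** rule for choosing the step lengths. On the same problems the ordinary cycle ($d=1$) converges at a rate independent of $h$ [3]. The loss is caused by a single convex corner, which forces $d$ to be small on all but a bounded number of grids.

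For the five-point scheme on the square, with linear (not bilinear) interpolation along the south-west to north-east diagonals, we obtain explicit constants. With the parameters of [1], namely two pre-smoothing steps, one post-smoothing step and relaxation factor $0.98$, the convergence factor is at least $1-160h^2$.

We know of no published lower bound for the MMG. A variant with componentwise step lengths was proposed in [4] and is not treated here. Kornhuber's monotone multigrid methods [5] decrease an energy, and the unigrid method of [6] keeps the iterate positive; neither constrains the sign of the defect. Our corner inequality is in the spirit of the rigidity of convex piecewise linear functions found by Choné and Le Meur [7]. The binomial splitting in Lemma 3 comes from the theory of ratio limits for Markov chains [8, 9].

## §1. Problem and Algorithm

Let $\Omega$ be a bounded Lipschitz polygon. Let $\mathcal T_0$ be a triangulation of $\Omega$ with no obtuse angle and at least one interior node. Joining the midpoints of edges gives $\mathcal T_1,\mathcal T_2,\dots$. Let $\Omega_l$ be the set of interior nodes of $\mathcal T_l$, and put $h_l=2^{-l}$, $h=h_N$.

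Grid functions vanish on $\partial\Omega$, and inequalities hold componentwise. We write $\langle\cdot,\cdot\rangle$ for the Euclidean product and $\|\cdot\|_1$ for the sum of absolute values.

The system to be solved is $A_Nu=f$, where $A_l$ is the stiffness matrix of $-\Delta$:

$$(A_lu)(x)=\sum_y a_{xy}\,(u(x)-u(y)),\qquad x\in\Omega_l. \tag{1}$$

Here $a_{xy}\ge0$ is half the sum of the cotangents of the angles opposite the edge $xy$. So $A_l$ is an M-matrix, and the weights take finitely many values. We also apply (1) to comparison functions that do not vanish on $\partial\Omega$. We have

$$\sum_y a_{xy}(y-x)=0,\qquad ch_l^2I\le\sum_y a_{xy}(y-x)(y-x)^T\le Ch_l^2I. \tag{2}$$

The identity says that linear functions are discretely harmonic. For the lower bound, note that only a common hypotenuse of two right triangles has weight zero. The two edges next to it at $x$ then have positive weight and are not parallel.

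In particular, each triangle has two edges of positive weight. Use lattice coordinates $(i,j)$ based at a vertex of a triangle of $\mathcal T_0$. Away from the opposite side, if $(i,j)$ is an interior node, so are $(i+1,j)$ and $(i,j+1)$. Therefore:

**(C)** These three nodes are connected by edges of positive weight.

The prolongator $P$ from $\Omega_{l-1}$ to $\Omega_l$ is linear interpolation. The restrictor $R$ is any matrix with $R\ge P^T/C_0$ whose entries are at most $C_0$ and vanish between nodes more than $C_0h_l$ apart. Examples are $P^T$ and, on square grids, full weighting.

Fix a relaxation factor $\omega\in(0,1)$, a cycle index $m\ge1$ and an arbitrary ordering of each $\Omega_l$. As in [1], SUR means the SOR iteration with factor $\omega$. Put $\nu=t_1+t_2$.

**Algorithm 1** (one MMG cycle on $\Omega_l$, $l\ge1$). A vector $u$ with positive defect $f-A_lu$ is given.

*Step 1.* Perform $t_1$ SUR sweeps. Let $r$ be the resulting defect.

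*Step 2.* Consider $A_{l-1}w=Rr$. If $l=1$, solve it exactly. Otherwise let $w$ be the result of $m$ cycles on $\Omega_{l-1}$ started from $0$. Replace $u$ by $u+dPw$, where $d\ge0$ satisfies

$$d\,A_lPw<r. \tag{3}$$

*Step 3.* Perform $t_2$ SUR sweeps.

**Remark 1.** This is Algorithm 1 of [1] for a linear problem, written for the coarse correction. Supersolutions are covered by a change of sign. We call every $d\ge0$ satisfying (3) *admissible*. It may be chosen anew at each visit to each grid, using any information, including the exact solution.

Write $A_l=D-L-L^T$, with $D$ diagonal and $L\ge0$ strictly lower triangular. A sweep applied to a defect $r\ge0$ adds an increment $z$ to the iterate and leaves a defect $Sr$, where

$$(\omega^{-1}D-L)z=r,\qquad Sr=r-A_lz=\big((\omega^{-1}-1)D+L^T\big)z. \tag{4}$$

Hence

$$z\ge\omega D^{-1}r,\qquad Sr\ge(\omega^{-1}-1)Dz\ge(1-\omega)r. \tag{5}$$

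So on every grid all increments are nonnegative and all defects are positive.

The positive constants $c,C$ may depend on $\mathcal T_0,\omega,m,C_0$. They never depend on $l,N,t_1,t_2$, the orderings, the data or the step lengths.

## §2. The Step Length in Algorithm 1

The polygon has a vertex with interior angle $\theta_0<\pi$. Take it as the origin, with polar angle $0<\theta<\theta_0$ in $\Omega$ nearby, and put $\kappa=\pi/\theta_0>1$.

In this section lengths are measured in units of $h_l$. Then, in the region $|x|\le c2^l$, the triangulation $\mathcal T_l$ coincides with a fixed triangulation of the infinite sector. Denote the interior nodes of the latter by $\Omega_\infty$ and its operator (1) by $A$. The coarse nodes are the points $2x$ with $x\in\Omega_\infty$.

The edges of $\mathcal T_0$ at the origin define finitely many rays, and between consecutive rays the mesh is a uniform lattice. By (C), $\Omega_\infty$ is connected by edges of positive weight. Fix $p\in\Omega_\infty$.

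First we show that a correction which is positive at $2p$ must consume defect near the corner.

**Lemma 1.** *There is $\rho_0$ such that every coarse grid function $w\ge0$ satisfies*

$$w(2p)\le C\sum_{|x|\le\rho_0}\max\{(APw)(x),0\}.$$

*Proof.* Regard $w$ as a piecewise linear function. For an interior coarse edge $E$, let $j_E$ be the drop of the normal derivative of $w$ across $E$. The fine basis function of the midpoint $x_E$ vanishes on all other coarse edges. Integration by parts therefore gives $(APw)(x_E)=\frac12|E|\,j_E$.

Since $\theta_0<\pi$, we can fix a segment which joins the two sides of the sector, avoids all nodes, and contains a point where the coarse basis function of $2p$ is at least $\frac12$. Along this segment $w$ is piecewise linear, vanishes at both ends, and reaches at least $\frac12w(2p)$. So the downward jumps of its slope add up to at least $c\,w(2p)$. They occur on a fixed finite set of edges $E$, and each is at most $\max\{j_E,0\}$. ∎

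Next we construct two comparison functions. Put $J=I-\omega D^{-1}A\ge0$, let $\delta_p$ be the unit vector at $p$, and set

$$G_t=\omega\sum_{j<t}J^jD^{-1}\delta_p .$$

**Lemma 2.** (a) *There is a grid function $\zeta$ with $\zeta>0$ and $A\zeta>0$ on $\Omega_\infty$. It is $O(|x|^{-\kappa+1/4})$, and its differences along edges are $O(|x|^{-\kappa-3/4})$.*

(b) *As $t\to\infty$, $G_t$ increases to a finite limit $G$ with $G(x)\ge c|x|^{-\kappa-5/4}$ on $\Omega_\infty$.*

*Proof.* Let $\Phi(\theta)$ be continuous and vanish at $0$ and $\theta_0$, with $\Phi''=1$ between the rays and a jump $+1$ of $\Phi'$ at each interior ray. Put

$$\sigma_\pm=\kappa\pm\tfrac14,\qquad\Theta_\pm=\sin\kappa\theta\pm\delta\Phi,\qquad f_\pm=|x|^{-\sigma_\pm}\Theta_\pm(\theta),\qquad f_\pm(0)=0.$$

We have $|\Phi|\le C\sin\kappa\theta$. So for a small fixed $\delta>0$ we get $\Theta_\pm\ge\frac12\sin\kappa\theta$ and, between the rays,

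$$\pm|x|^{\sigma_\pm+2}\Delta f_\pm=|\sigma_\pm^2-\kappa^2|\sin\kappa\theta+\delta(1+\sigma_\pm^2\Phi)\ge\delta .$$

At a node off the rays, the matrix in (2) equals $4|T|I$, where $|T|$ is the area of an adjacent triangle. Taylor's formula gives

$$Af_\pm=-2|T|\Delta f_\pm+O(|x|^{-\sigma_\pm-3}).$$

At a node $x$ on an interior ray with unit normal $n$, it gives

$$Af_\pm(x)=\mp\frac\delta2|x|^{-\sigma_\pm-1}\sum_ya_{xy}|n\cdot(y-x)|+O(|x|^{-\sigma_\pm-2}),$$

and the sum is at least $c$ by (2). Hence there is $\rho_1$ with

$$Af_+<0<Af_-\qquad\text{for }|x|\ge\rho_1. \tag{6}$$

(a) Let $\vartheta=2-e^{-x_2}$, where $x_2=|x|\sin\theta\ge0$. By (2) and strict concavity in $x_2$, we have $A\vartheta>0$. Put $\zeta=\min\{f_-,\delta'\vartheta\}$, with $\delta'>0$ so small that $\zeta=\delta'\vartheta$ at the finitely many interior nodes with $|x|<\rho_1$.

At every node, $A\zeta$ is at least the value of $A$ on the function attaining the minimum there. So $A\zeta>0$. For large $|x|$ we have $\zeta=f_-$, which gives the two bounds.

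(b) We have $G_{t+1}=JG_t+\omega D^{-1}\delta_p$, so induction gives $G_t\le\zeta/(A\zeta)(p)$. The limit satisfies $AG=\delta_p$, and it is positive by connectedness.

Choose $c$ so that $G\ge cf_+$ at the nodes with $|x|<\rho_1$. Since $f_+\to0$ at infinity, (6) and the minimum principle give $G\ge cf_+$ everywhere. Interior nodes stay a fixed distance from the sides of the sector, so $\sin\kappa\theta\ge c/|x|$ on $\Omega_\infty$. ∎

The third lemma says that after many sweeps the defect cannot fall quickly, whatever it was at the start.

**Lemma 3.** *Let $\rho>0$ and $0<\eta<1$. There are $t_*$ and $l_*$ such that, for $t\ge t_*-1$, $l\ge l_*$, every ordering of $\Omega_l$ and every $r\ge0$,*

$$(S^{t+1}r)(x)\ge(1-\eta)(S^tr)(x),\qquad|x|\le\rho .$$

*Proof.* We first find an integer $s$ such that, for all large $l$ and all orderings,

$$S^s(x,x)\ge\frac2\eta\Big(1-\frac\eta4\Big)^s,\qquad|x|\le\rho. \tag{7}$$

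Let $U\subset\Omega_\infty$ be a finite connected set containing the nodes with $|x|\le\rho$. Let $A_U$ be the corresponding principal submatrix, and let $S_U$ be defined by (4) for $A_U$ with the induced ordering. Since

$$S=\big((\omega^{-1}-1)D+L^T\big)\sum_{j\ge0}(\omega D^{-1}L)^j\,\omega D^{-1}$$

is a sum of products of nonnegative matrices, $S\ge S_U$ on $U\times U$ for large $l$.

Let $A_U\varphi=\lambda D\varphi$ with $\varphi>0$ and $\lambda$ the smallest eigenvalue. By (4) and (5), every $r\ge0$ on $U$ satisfies

$$\langle\varphi,r\rangle-\langle\varphi,S_Ur\rangle=\lambda\langle\varphi,Dz\rangle\le\frac{\lambda\omega}{1-\omega}\langle\varphi,S_Ur\rangle .$$

The Rayleigh quotient of a wide bump shows that $\lambda\to0$ as $U$ exhausts $\Omega_\infty$. So we can fix $U$ such that the spectral radius of $S_U$ exceeds $1-\eta/4$ for every ordering. The matrix $S_U$ is irreducible with positive diagonal, and $U$ has finitely many orderings. The Perron–Frobenius theorem now gives (7).

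By (5), $S=(1-\omega)I+\omega Q$ with $Q\ge0$. Thus

$$S^t=\sum_{i=0}^tb(t,i)Q^i,\qquad b(t,i)=\binom ti\omega^i(1-\omega)^{t-i}.$$

Put

$$\mu(t,i)=\frac{b(t+1,i)}{b(t,i)}=\frac{(1-\omega)(t+1)}{t+1-i}.$$

If $\mu(t,i)\ge1-\eta/2$, then $(1-\eta/2)\,b(t,i)\le b(t+1,i)$.

Otherwise $t+1-i>(1-\omega)(t+1)$. For large $t$ this gives $i\le t-s$ and

$$\mu(t',i)\le\mu(t,i)\Big(1-\frac{s}{(1-\omega)(t+1)}\Big)^{-1}\le1-\frac\eta4,\qquad t-s\le t'<t .$$

So in this case $b(t,i)\le(1-\eta/4)^s\,b(t-s,i)$.

The two cases together give the entrywise inequality

$$(1-\eta/2)\,S^t\le S^{t+1}+(1-\eta/4)^sS^{t-s}.$$

Apply it to $r$ and evaluate at $x$. By (7), the last term is at most $\frac\eta2S^s(x,x)(S^{t-s}r)(x)\le\frac\eta2(S^tr)(x)$. ∎

**Theorem 1.** *For every $\varepsilon>0$ there are $t_*$ and $l_*$, depending only on $\varepsilon,\mathcal T_0,\omega,C_0$, with the following property. If $t_1\ge t_*$ and $l>l_*$, then in every cycle on $\Omega_l$, started from any positive defect, every admissible step length satisfies $d\le\varepsilon$.*

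*Proof.* Let $\rho$ be large. The constants $c,C$ below do not depend on $\rho$.

Let $z>0$ be the increment of the last pre-smoothing sweep, and let $r'$ and $r=Sr'$ be the defects before and after it. Put

$$Z=\sum_{\rho/2\le|x|\le3\rho}z(x)>0 .$$

We bound $r$ near the corner from above, and $w(2p)$ from below, in terms of $Z$.

Choose $\eta$ so small that $\eta\omega^{-1}D\zeta\le\frac12A\zeta$ for $|x|\le2\rho$. Apply Lemma 3 with radius $2\rho$, together with (5). For large $t_*$ and $l_*$ we get

$$Az=r'-r\le\eta r'\le\eta\omega^{-1}Dz,\qquad|x|\le2\rho. \tag{8}$$

Let $\chi$ be a smooth cutoff with $0\le\chi\le1$, equal to $1$ for $|x|\le\rho$ and to $0$ for $|x|\ge2\rho$, whose $j$-th derivatives are $O(\rho^{-j})$. Then

$$A(\chi\zeta)(x)=\chi A\zeta+\zeta A\chi-\sum_ya_{xy}(\chi(y)-\chi(x))(\zeta(y)-\zeta(x)).$$

By (2) and Lemma 2(a), the last two terms are $O(\rho^{-\kappa-7/4})$. They vanish unless $\rho/2\le|x|\le3\rho$. Using (8) and the symmetry of $A$, we find

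$$\tfrac12\langle\chi A\zeta,z\rangle\ge\langle\chi\zeta,Az\rangle=\langle A(\chi\zeta),z\rangle\ge\langle\chi A\zeta,z\rangle-C\rho^{-\kappa-7/4}Z .$$

So $\langle\chi A\zeta,z\rangle\le C\rho^{-\kappa-7/4}Z$. By (4), $r(x)$ is bounded by a multiple of the sum of $z$ over $x$ and its neighbours. Since $A\zeta>0$ at every node, it follows that

$$\sum_{|x|\le\rho_0}r(x)\le C\rho^{-\kappa-7/4}Z. \tag{9}$$

Now consider the coarse problem. All increments are nonnegative, so $w$ is at least the result of the first $t_*$ coarse sweeps. By (5), a sweep from a subsolution gives at least as much as a damped Jacobi step. Since $J\ge0$, induction shows that $t_*$ sweeps give at least as much as $t_*$ such steps.

The matrices $J^jD^{-1}$ are symmetric and have finite range. Hence, for large $l$,

$$w(2p)\ge\sum_xG_{t_*}(x)\,(Rr)(2x).$$

Increase $t_*$, and then $l_*$, so that $G_{t_*}\ge G/2$ for $|x|\le2\rho$.

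Every fine node with $\rho/2\le|x|\le3\rho$ is a coarse node or the midpoint of a coarse edge with an interior endpoint. Also $R\ge P^T/C_0$, and $r\ge cz$ by (5). So Lemma 2(b) gives

$$w(2p)\ge c\rho^{-\kappa-5/4}\sum_{|x|\le2\rho}(Rr)(2x)\ge c\rho^{-\kappa-5/4}Z. \tag{10}$$

Finally, Lemma 1 and (3) give $d\,w(2p)\le C\sum_{|x|\le\rho_0}r(x)$. With (9) and (10) this yields $d\le C\rho^{-1/2}$, which is at most $\varepsilon$ for large $\rho$. ∎

## §3. The Convergence Factor of Algorithm 1

We return to the original unit of length. Write $B(y,\tau)$ for the closed disc with centre $y$ and radius $\tau$. Fix $x_0$ and $\tau_0$ with $B(x_0,2\tau_0)\subset\Omega$. We need a standard consequence of the maximum principle.

**Lemma 4.** *There is an integer $q_0\ge1$ such that, for large $N$, the following holds. If $u\ge0$, $A_Nu\ge0$ and $u\ge1$ on $B(x_0,\tau_0/4)$, then $u\ge c$ on $B(x_0,\tau_0)$ and $u\ge ch^{q_0}$ on $\Omega_N$.*

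*Proof.* By (2) and Taylor's formula, there are $\Lambda$ and $C'$ such that $A_N|x-y|^{-\Lambda}<0$ at all nodes $x$ with $|x-y|\ge C'h$. We take $C'$ so large that all edges are shorter than $C'h/2$.

Suppose that $B(y,4\tau)\subset\Omega$, $\tau\ge C'h$ and $u\ge a>0$ on $B(y,\tau)$. On the nodes with $\tau<|x-y|<3\tau$, compare $u$ with

$$a\,(\tau/2)^\Lambda\big(|x-y|^{-\Lambda}-(3\tau)^{-\Lambda}\big).$$

This gives $u\ge ca$ on $B(y,2\tau)$. Two such steps prove the first claim.

In a polygon, every point at distance at least $Ch$ from the boundary is reached from $B(x_0,\tau_0/4)$ by a chain of $O(|\log h|)$ such discs, each contained in the double of its predecessor. This proves the second claim at those points. By (C), every other node is joined to one of them by a bounded number of edges of positive weight. Along each such edge $xy$, the inequality $A_Nu(x)\ge0$ gives $u(x)\ge cu(y)$. ∎

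Put $q=q_0+3$ and

$$g=\psi^q,\qquad\psi(x)=\max\{1-|x-x_0|^2/\tau_0^2,\,0\}.$$

The function $g$ does not depend on $h$. Let $u^k$ be the iterate after $k$ cycles on $\Omega_N$, and let $e^k=A_N^{-1}f-u^k>0$ be its error.

**Theorem 2.** *There is $t_*=t_*(\mathcal T_0,\omega,m,C_0)$ with the following property. Let $t_1\ge t_*$ and $t_2\ge0$, and let $N$ be sufficiently large in terms of $\nu$. Then for every $f$, every $u^0$ with $A_Nu^0<f$, all orderings and all admissible step lengths,*

$$\langle g,e^{k+1}\rangle\ge(1-C\nu h^2)\,\langle g,e^k\rangle,\qquad k=0,1,\dots. \tag{11}$$

*The order $\nu h^2$ is exact: in any norm,*

$$1-C\nu h^2\le\liminf_{k\to\infty}\|e^k\|^{1/k}\le\limsup_{k\to\infty}\|e^k\|^{1/k}\le(1-ch^2)^\nu. \tag{12}$$

*Proof.* Let $M\ge1$ be a number to be chosen. On $\Omega_l$ put

$$\gamma_l=g+(Mh_l)^q,\qquad|u|_l=\langle\gamma_l,u\rangle\quad(u\ge0).$$

The weight $\gamma_l$ is comparable to $(\psi+Mh_l)^q$, and $\psi$ is Lipschitz. Hence, with constants independent of $M$,

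$$|Rr|_{l-1}\le C|r|_l,\qquad|Pw|_l\le C|w|_{l-1}. \tag{13}$$

By (2), $|A_lg|\le Ch_l^2(\psi+h_l)^{q-2}\le CM^{-2}\gamma_l$. The matrix $A_l$ has nonnegative row sums. So the grid function $\gamma_l$, taken as zero on $\partial\Omega$, satisfies

$$A_l\gamma_l\ge-CM^{-2}\gamma_l. \tag{14}$$

Let $v$ be the total increment of at most $m$ consecutive cycles on $\Omega_l$, started from a defect $r>0$. For $l=0$, let $v=A_0^{-1}r$. Define $K_l$ as the supremum of $|v|_l/|r|_l$ over all such runs. It is finite because $0\le v\le A_l^{-1}r$.

Every defect on $\Omega_l$ during the run has the form $r-A_lv'$ with $0\le v'\le v$. By (14), its size is at most $|r|_l+CM^{-2}|v|_l$. By (5), the increment of a sweep is at most $C$ times the defect it leaves. If $d\le\varepsilon$ on $\Omega_l$, then (13) gives

$$|v|_l\le mC_1(\nu+\varepsilon K_{l-1})\big(|r|_l+C_1M^{-2}|v|_l\big), \tag{15}$$

where $C_1$ is independent of $M$ and $\varepsilon$.

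Take $\varepsilon=1/(4mC_1)$, and take $t_*,l_*$ from Theorem 1. Let $K_*=2\max_{l\le l_*}\|A_l^{-1}\|_1$. Choose $M$ with

$$M\ge2^{l_*},\qquad M^2\ge2mC_1^2(2\nu+\varepsilon K_*).$$

For $l\le l_*$ the weight $\gamma_l$ varies by a factor of at most $2$, so $K_l\le K_*$. We claim that

$$K_l\le4mC_1\nu+2^{l_*-l}K_*,\qquad l\ge l_*. \tag{16}$$

Suppose that (16) holds for $l-1$. Then $\nu+\varepsilon K_{l-1}\le2\nu+\varepsilon K_*$, so the coefficient of $|v|_l$ on the right of (15) is at most $\frac12$. Thus $K_l\le2mC_1\nu+\frac12K_{l-1}$, which proves (16). In particular, $K_N\le C\nu$ for large $N$.

It remains to pass from the defect to the error. On $B(x_0,\tau_0/2)$ we have $g\ge(3/4)^q$. Comparison with $ch^{-2}(\tau_0^2/4-|x-x_0|^2)$ shows that $A_N^{-1}g\ge ch^{-2}$ on $B(x_0,\tau_0/4)$. Once $N$ is so large that $(Mh)^q\le h^{q_0}$, Lemma 4 gives

$$A_N^{-1}g\ge ch^{-2}(g+h^{q_0})\ge ch^{-2}\gamma_N .$$

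With $r=A_Ne^k$ and $v=e^k-e^{k+1}$ we obtain

$$\langle g,v\rangle\le|v|_N\le C\nu\langle\gamma_N,r\rangle\le C\nu h^2\langle A_N^{-1}g,r\rangle=C\nu h^2\langle g,e^k\rangle .$$

This is (11), and the lower bound in (12) follows.

For the upper bound, comparison with a concave quadratic shows that the row sums of $A_N^{-1}$ are at most $Ch^{-2}$. So an error $e$, its defect $r$ and the increment $z$ of the next sweep satisfy

$$\|e\|_1\le Ch^{-2}\|r\|_1\le Ch^{-2}\|z\|_1 .$$

Each sweep on $\Omega_N$ therefore multiplies $\|e\|_1$ by at most $1-ch^2$. Step 2 does not increase $\|e\|_1$. ∎

**Remark 2.** By (11), halving the local mean $\langle g,e\rangle$ of the error takes at least $ch^{-2}$ fine-grid sweeps, at every stage of every run. The work is thus at least quadratic in the number of unknowns. The upper bound also holds for $d=0$. So the best possible step lengths improve the asymptotic rate of the SUR by at most a constant factor.

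**Remark 3.** The bounds (12) also hold for Algorithm 2 of [1], which accepts a nonzero defect $r\ge0$ with some zero components. Its correction keeps positive components of the defect positive, and a sweep spreads positivity along every edge of positive weight. After finitely many cycles it therefore coincides with Algorithm 1.

**Remark 4.** Apart from Lemma 1, the proofs use only that the prolongator is nonnegative, bounded and local; the assumption on $R$ stays as in §1. Consider the five-point scheme on the triangle $0<x_2<x_1<1$, with full weighting and *bilinear* interpolation of coarse functions extended by zero. In mesh units,

$$(APw)(3,2)=\tfrac34\,w(4,2).$$

So Lemma 1, and with it Theorems 1 and 2, hold in this case too. For bilinear interpolation on a rectangle Lemma 1 is false, because the discrete harmonic function $x_1x_2$ is reproduced exactly.

## §4. The Model Problem on the Square

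The threshold $t_*$ above is not explicit. We now show that, on the model problem, the smoothing used in [1] is already enough.

Let $\Omega=(0,1)^2$ and $h_l=2^{-l}/3$, and let $A_l$ be the five-point matrix with diagonal $4$. Order the nodes from left to right and from bottom to top. Let $P$ be linear interpolation on the triangles whose diagonals run from south-west to north-east. Let $R$ be full weighting, scaled as the transpose of bilinear interpolation; any other scaling is absorbed by $d$. Put

$$\phi=\sin\pi x_1\sin\pi x_2,\qquad\alpha=\frac\omega4,\qquad\beta=\frac{4(1-\omega)}\omega .$$

**Theorem 3.** *In this setting let $t_1=2$ and $t_2=1$. On every grid, every admissible step length satisfies*

$$d<\bar d:=\frac{\beta(2\alpha+\beta)}{2\alpha(1+\alpha+\beta)(2-\omega+2\alpha^2)}. \tag{17}$$

*For every $N\ge1$, every $u^0$ with $A_Nu^0<f$ and every $k$, the ratio $\langle\phi,e^{k+1}\rangle/\langle\phi,e^k\rangle$ is at least the value in Table 1.*

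**Table 1.** Lower bounds for the error reduction factor of one cycle

| $\omega$ | $\bar d$ | V-cycle ($m=1$) | W-cycle ($m=2$) |
|---|---|---|---|
| $0.98$ | $<0.063$ | $1-102h^2$ | $1-160h^2$ |
| $0.9$ | $<0.441$ | $1-Ch^{1.09}$ | $1-Ch^{0.09}$ |

*Proof.* On each grid, let $(i,j)$ denote the node $(1-ih_l,1-jh_l)$, so that $(1,1)$ is relaxed last. For a sweep that takes the defect $r'$ to $r$, (4) reads

$$\begin{aligned}z(i,j)&=\alpha\,[\,r'(i,j)+z(i+1,j)+z(i,j+1)\,],\\ r(i,j)&=\beta z(i,j)+z(i-1,j)+z(i,j-1).\end{aligned} \tag{18}$$

Put $z_1=z(1,1)$ and $z_2=z(1,2)+z(2,1)$. Then

$$r(1,1)=\beta z_1,\qquad r(1,2)+r(2,1)=\beta z_2+2z_1,\qquad r(2,2)\ge z_2. \tag{19}$$

Take the second pre-smoothing sweep. By (19) for the first sweep, $r'(1,2)+r'(2,1)\ge2r'(1,1)/\beta$. So (18) gives $z_2\ge2\alpha r'(1,1)/\beta$, and hence $z_1\le(\alpha+\beta/2)z_2$.

The last coarse node is the fine node $(2,2)$. The value $F$ of $Rr$ there satisfies

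$$F\ge r(2,2)+\tfrac12[r(1,2)+r(2,1)]\ge z_1+\Big(1+\frac\beta2\Big)z_2\ge\frac{2(1+\alpha+\beta)}{2\alpha+\beta}\,z_1 .$$

Now apply (18) on the coarse grid. The first sweep adds at least $\alpha F$ at the last node. It leaves a defect of at least $(1-\omega)F$ there, and of at least $\alpha F$ at each of the two neighbours. The second sweep therefore adds at least $\alpha(1-\omega+2\alpha^2)F$. So the value $w_*$ of $w$ at the last coarse node satisfies

$$w_*\ge\alpha(2-\omega+2\alpha^2)F .$$

This holds on $\Omega_0$ as well, since the exact solution dominates the result of two sweeps.

The function $Pw$ equals $w_*/2$ at $(1,1)$, $(1,2)$ and $(2,1)$. Thus $(A_lPw)(1,1)=w_*$, and (3) gives $d\,w_*<\beta z_1$. This proves (17).

Next put $|u|_l=\langle\phi,u\rangle$ on $\Omega_l$. We have $A_l\phi=\lambda_l\phi$, where

$$\lambda_l=8\sin^2(\pi h_l/2)\le2\pi^2h_l^2,\qquad\lambda_0=2 .$$

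So a nonnegative increment never increases the size of the defect. We need three further bounds.

(i) $|Rr|_{l-1}\le|r|_l$. Indeed, $R^T\phi\le\phi$ by concavity of the sine.

(ii) $|Pw|_l\le\frac{17}4|w|_{l-1}$. Indeed, at a coarse node,

$$P^T\phi=(1+\cos\pi h_l)^2\phi+\sin^2\pi h_l\,\cos\pi x_1\cos\pi x_2\le\tfrac{17}4\phi,$$

because $\sin\pi h_l\,|\cot\pi x_i|\le\sin\pi h_l\cot2\pi h_l\le\frac12$.

(iii) A sweep applied to a defect $r$ has an increment with $|z|_l\le\frac54|r|_l$. Indeed, a unit defect at $x$ produces the increment $\binom{i+j}i\alpha^{i+j+1}$ at each interior node $x+(i,j)h_l$ with $i,j\ge0$. At that node $\phi\le(1+i)(1+j)\phi(x)$. Finally,

$$\sum_{i,j\ge0}\binom{i+j}i\frac{(1+i)(1+j)}{4^{i+j+1}}=\frac14\sum_{n\ge0}2^{-n}\Big(1+n+\frac{n(n-1)}4\Big)=\frac54 .$$

Let $H_l$ be the supremum of $|v|_l/|r|_l$, where $v$ is the increment of one cycle on $\Omega_l$ started from a defect $r>0$. For the exact solve, $H_0=\frac12$. By (17) and (i)–(iii),

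$$H_l\le\frac{15}4+\sigma H_{l-1},\qquad\sigma=\frac{17}4\,m\bar d .$$

Since $|A_Ne^k|_N=\lambda_N|e^k|_N$, we obtain

$$|e^{k+1}|_N\ge(1-2\pi^2H_Nh^2)\,|e^k|_N .$$

For $\omega=0.98$ we have $\sigma<0.2678\,m<1$ when $m\le2$. Then $H_N\le15/(4-4\sigma)$, which gives the first row of the table.

For $\omega=0.9$ we have $\sigma<1.875\,m$. Then $H_N\le C(1.875\,m)^N\le Ch^{-0.91-\log_2m}$, which gives the second row. ∎

**Remark 5.** For five grids ($h=1/48$) and $\omega=0.98$, no W-cycle in this setting removes as much as $7\%$ of the weighted error. This does not contradict the tables of [1]. They concern nonlinear equations, and the "linear interpolation" used there may well be bilinear.

**Remark 6.** We have not determined the rate on a general polygon when $t_1<t_*$, nor for bilinear interpolation on a rectangle. Also, the coarsest grid is fixed throughout this paper, so Theorem 2 does not cover a fixed number of grids with $h\to0$.

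## References

[1] Zou Jun, A new fast solver—monotone MG method (MMG), *J. Comput. Math.*, **5** (1987), 325–335.

[2] A. Brandt, Multi-level adaptive solutions to boundary-value problems, *Math. Comp.*, **31** (1977), 333–390.

[3] J. H. Bramble, J. E. Pasciak, New estimates for multilevel algorithms including the V-cycle, *Math. Comp.*, **60** (1993), 447–471.

[4] A monotone including multigrid-method (short communication), *Computing*, doi:10.1007/BF02238805.

[5] R. Kornhuber, Monotone multigrid methods for elliptic variational inequalities I, *Numer. Math.*, **69** (1994), 167–184.

[6] R. D. Haynes, S. MacLachlan, D. Wang, A positivity-preserving unigrid method for elliptic PDEs, arXiv:2306.03210.

[7] P. Choné, H. V. J. Le Meur, Non-convergence result for conformal approximation of variational problems subject to a convexity constraint, *Numer. Funct. Anal. Optim.*, **22** (2001), 529–547.

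[8] J. F. C. Kingman, S. Orey, Ratio limit theorems for Markov chains, *Proc. Amer. Math. Soc.*, **15** (1964), 907–910.

[9] W. Woess, Some old and basic facts about random walks on groups, arXiv:2209.00319.
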